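# The complexity of $l_0$ penalized likelihood in directed sparse β models with and without reciprocity

Claude

*Autonomous unpublished manuscript*

## Public summary

- Without reciprocity, a lexicographic ordering of the degrees gives optimal supports for every directed network without self-loops.
- With unknown reciprocity, or any fixed nonzero rational reciprocity, the $l_0$ constrained likelihood is NP-hard to optimize within $n^{2-\varepsilon}$. Minimizing BIC is also NP-hard.
- Near-optimal fits can be found in quasi-polynomial time when the parameters are $O(\log n)$, and in polynomial time when the parameter box also makes every edge probability polynomially small.

**Abstract:** The sparse β model is computationally attractive because a monotonicity lemma reduces best subset selection to sorting degrees. For directed networks, this lemma was known only with self-loops and without reciprocity. We determine what happens when these restrictions are removed. Without reciprocity, a lexicographic ordering of the degrees gives optimal supports for every network without self-loops. In the $p_1$ model, with reciprocity unknown or fixed at any nonzero rational value, it is NP-hard to optimize the $l_0$ constrained log-likelihood of an $n$-node network within an additive error $n^{2-\varepsilon}$, or BIC within $n^{1-\varepsilon}$. Unless FPT = W[1], no polynomial-time algorithm reaches these accuracies even when the parameters are bounded by a computable sequence that increases to infinity arbitrarily slowly. These are worst-case results. Conversely, accuracy $1/n$ is attainable for every network in quasi-polynomial time when the parameters are $O(\log n)$. It is attainable in polynomial time when the parameter box also forces all edge probabilities to be polynomially small.

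**Keywords:** statistical network model; $p_1$ model; reciprocity; $l_0$ penalized likelihood; monotonicity lemma; computational complexity

**2020 Mathematics Subject Classification:** 05C80; 62F30; 68Q17; 68Q27

## 1 Introduction

Directed networks often contain a few nodes of unusually high degree, and their edges tend to be returned. The $p_1$ model of Holland and Leinhardt [1] describes both features, using two parameters per node and one reciprocity parameter. Its undirected analogue is the β model [2], and its submodel without reciprocity is the $p_0$ model [3].

For sparse networks it is natural to give parameters to only a few nodes. Chen, Kato and Leng [4] did so for undirected networks through an $l_0$ constraint. Their monotonicity lemma shows that the best subset consists of the nodes of largest degree. Xu and Feng [5] obtained a directed version by allowing self-loops. They noted that their reduction in computing time is lost without self-loops, and they named the $p_1$ model as the eventual target. This leaves two questions. Can the $l_0$ estimator be computed efficiently without self-loops? Can it be computed efficiently with reciprocity?

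Other work approaches these models from different directions. Ref. [6] uses an $l_1$ penalty in a directed model without reciprocity. Ref. [7] gives an iterative active-set method for an undirected model with signed effects. Refs. [8–10] develop estimation and testing with reciprocity, but do not select nodal parameters.

General complexity results do not answer the questions either. Sparse regression is NP-hard [11], as is its approximation under a wide class of losses [12], but those reductions encode the instance in the design matrix. Some structured designs admit polynomial-time algorithms [13]. In the $p_1$ model the design is determined by $n$, and the data enter only through $2n+1$ counts. Ref. [14] proves NP-hardness of a different problem, that of maximizing the number of mutual edges among digraphs with given degrees.

We answer both questions. Self-loops are unnecessary (Theorem 1). Reciprocity makes the problem intractable, however small its fixed value is (Theorem 2 and Corollary 1). Thus, unless P = NP, no efficiently computable rule for ranking nodes can replace the monotonicity lemma in the $p_1$ model. We also give global optimization algorithms for restricted parameter boxes (Theorem 3). To our knowledge, neither a hardness result nor a worst-case guarantee of this kind was previously available for the sparse $p_1$ model.

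Section 2 defines the model and the optimization problems. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supporting information that follows.

## 2 Sparse $p_1$ models

Let $A\in\{0,1\}^{n\times n}$ be an adjacency matrix with zero diagonal. Write $d_{i+}$ and $d_{+i}$ for the out-degree and in-degree of node $i$, $d_+$ for the number of edges, and $d_{\leftrightarrow}=\sum_{i<j}A_{ij}A_{ji}$. In the $p_1$ model the dyads $(A_{ij},A_{ji})$, $i<j$, are independent, and

$$
\mathbb P(A_{ij}=a,A_{ji}=a')=Z_{ij}^{-1}\exp\{a(\mu+\alpha_i+\beta_j)+a'(\mu+\alpha_j+\beta_i)+aa'\rho\},\tag{1}
$$

where $Z_{ij}$ is the normalizing constant. For $\theta=(\mu,\rho,\boldsymbol\alpha,\boldsymbol\beta)$, the negative log-likelihood is

$$
l(\theta)=-\mu d_+-\rho d_{\leftrightarrow}-\sum_i(\alpha_id_{i+}+\beta_id_{+i})+\sum_{i<j}\log Z_{ij}.\tag{2}
$$

As in Refs. [4, 5], the nodal parameters are nonnegative, so the full parameter space is $\Theta=\mathbb R^2\times\mathbb R_+^{2n}$. A *box* is a set of the form

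$$
[\mu_-,\mu_+]\times[\rho_-,\rho_+]\times[0,\bar\alpha]^n\times[0,\bar\beta]^n.
$$

We write $\Theta(B)$ for the box $[-B,B]^2\times[0,B]^{2n}$. When $\rho$ is *known*, these sets are restricted to the given value of $\rho$.

On a given parameter space we consider two problems:

$$
\text{minimize } l(\theta)\quad\text{subject to}\quad\|\boldsymbol\alpha\|_0\le s_1,\ \|\boldsymbol\beta\|_0\le s_2;\tag{3}
$$

$$
\text{minimize } l_\lambda(\theta)=l(\theta)+\lambda(\|\boldsymbol\alpha\|_0+\|\boldsymbol\beta\|_0).\tag{4}
$$

The BIC and GIC of Ref. [5] correspond to $2l_\lambda$ with $\lambda=\log n$ and $\lambda=2\log n$. To *solve a problem within* $\Delta$ means to return a feasible point whose objective exceeds the infimum by at most $\Delta$. Running times suppress polynomial factors in the bit lengths of numerical inputs.

We use two standard facts about deciding whether a graph has a clique of size $k$. The problem is NP-complete [15]. It has no algorithm with running time $f(k)$ times a fixed polynomial, with $f$ computable, unless FPT = W[1]. The exponential time hypothesis implies FPT ≠ W[1]; see Ref. [16].

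## 3 Parameter estimation with unknown supports

### 3.1 Networks without reciprocity

Define the *out-order* by sorting the pairs $(d_{i+},d_{+i})$ in decreasing lexicographic order. Define the *in-order* in the same way from $(d_{+i},d_{i+})$. In both orders, break the remaining ties by increasing node label. Such orders are classical in the construction of digraphs with given degrees [17].

**Theorem 1.** Let $\rho=0$ be known, and let the parameter space be $\Theta$ or a box. For every network without self-loops and every $(s_1,s_2)$, the following hold.

(i) Every minimizer of (3) satisfies $\hat\alpha_i\ge\hat\alpha_j$ when $d_{i+}>d_{j+}$, and $\hat\beta_i\ge\hat\beta_j$ when $d_{+i}>d_{+j}$.

(ii) The infimum in (3) is unchanged if $\boldsymbol\alpha$ is required to be supported on the first $s_1$ nodes of the out-order, and $\boldsymbol\beta$ on the first $s_2$ nodes of the in-order.

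Hence (3) reduces to one convex fit, and (4) to $O(n^2)$ convex fits. This is the count obtained with self-loops in Ref. [5]. The sparsity levels may split groups of tied nodes.

### 3.2 Hardness with reciprocity

Our main result is the following reduction. The integer $T$ controls the sparsity of the network it produces.

**Theorem 2.** Let $\rho$ be unknown, or known and equal to a fixed nonzero rational number. Fix $\varepsilon\in(0,1)$ and a polynomial-time computable penalty $\lambda=\lambda_n$ with $1\le\lambda_n\le n^{1-\varepsilon}$. There are a constant $C\ge1$ and a deterministic algorithm with the following properties.

The input is a graph $G$ on $K$ vertices and integers $3\le k\le K$, $T\ge1$ and $N\ge(KT)^C$. In time polynomial in $N$, the algorithm returns a number $l_*$ and a directed network without self-loops. The network has $n$ nodes, where $TN\le n\le k^CTN$, and at most $3n^2/T$ edges.

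(a) If $G$ has a $k$-clique, then $l_\lambda(\theta)\le l_*$ for some $\theta\in\Theta(2\log T+Ck^4\log k)$ with $\|\boldsymbol\alpha\|_0,\|\boldsymbol\beta\|_0\le n/T$.

(b) Otherwise, $l_\lambda(\theta)\ge l_*+3\lambda n^{1-\varepsilon}$ for every $\theta\in\Theta$.

**Corollary 1.** Under the assumptions of Theorem 2, consider the tasks of solving (3) within $n^{2-\varepsilon}$ and of solving (4) within $\lambda_nn^{1-\varepsilon}$.

(i) Both tasks are NP-hard on $\Theta$ and on $\Theta(n^\varepsilon)$.

(ii) Let $B_n$ be any computable nondecreasing sequence tending to infinity. Unless FPT = W[1], neither task has a polynomial-time algorithm on $\Theta(B_n)$.

(iii) For some $c>0$, assertion (i), and assertion (ii) with $B_n\ge\log n$, remain true for networks with at most $n^{2-c}$ edges and, in (3), for $s_1,s_2\le n^{1-c}$.

The exponent 2 for problem (3) is optimal, since $l\ge0$ and setting $\mu,\boldsymbol\alpha,\boldsymbol\beta$ to zero gives $l=O(n^2)$.

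The proof builds a network from large classes of nodes. Reciprocity couples the outgoing and incoming edges of a dyad. We use this coupling to prescribe the off-diagonal entries of a profile information matrix by choosing only the class sizes. We then choose the degrees within certain classes so that the $l_0$ penalty favors prescribed values of the class means. Together, these two steps make the likelihood test whether a linear system has a solution in given finite sets.

### 3.3 Algorithms with reciprocity

**Theorem 3.** Let the parameter space be a box contained in $\Theta(B)$, with $B\ge1$. For every network without self-loops, the following hold for both (3) and (4).

(i) For $0<\Delta\le1/2$, the problem can be solved within $\Delta$ in time $\exp\{O(B^2\log^3(nB/\Delta))\}$.

(ii) Fix $\kappa\in(0,1]$ and put $\omega=\mu_++\bar\alpha+\bar\beta$. If $B\le n$ and $\max\{e^\omega,e^{2\omega+\rho_+}\}\le n^{-\kappa}$, the problem can be solved within $1/n$ in time $n^{O(\kappa^{-2})}$.

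On $\Theta(\log n)$, the problems are therefore solvable within $1/n$ in time $\exp\{O(\log^5n)\}$, but not in polynomial time unless FPT = W[1].

The scaling in Ref. [5] leads to boxes with

$$
\mu_+=-\gamma_0\log n+o(\log n),\quad\bar\alpha=\gamma_1\log n+o(\log n),\quad\bar\beta=\gamma_2\log n+o(\log n).
$$

In its principal case $\gamma_0>\gamma_1+\gamma_2$, part (ii) gives polynomial time whenever $|\rho_\pm|=o(\log n)$. Strict inequality cannot simply be dropped: Corollary 1(ii) applies when $\gamma_0=\gamma_1=\gamma_2=0$.

## 4 Conclusions

The obstacle to extending the monotonicity lemma is reciprocity. Without it, sorting solves the selection problem for every network without self-loops. With it, even a coarse approximation is hard, although restricted boxes admit accurate algorithms.

The lower bounds concern worst-case networks. They do not exclude efficient support recovery under a correctly specified model with strong signals. The algorithms in Theorem 3 have large exponents and are intended as complexity bounds. We have not determined whether polynomial time is possible on $\Theta(B)$ for each fixed $B$, or for networks of bounded average degree.

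## Supporting information

### S1 Proof of Theorem 1

Fix $\theta$ and put $f(x)=\log(1+e^{\mu+x})$. Since $\rho=0$,

$$
l=-\mu d_++\sum_{i,j}f(\alpha_i+\beta_j)-\Phi,\qquad
\Phi=\sum_i\{\alpha_id_{i+}+\beta_id_{+i}+f(\alpha_i+\beta_i)\}.
$$

Permuting $\boldsymbol\alpha$ and $\boldsymbol\beta$ separately preserves feasibility and changes only $\Phi$. If $\alpha_i<\alpha_j$, exchanging them changes $\Phi$ by

$$
\int_{\alpha_i}^{\alpha_j}\{d_{i+}-d_{j+}+f'(x+\beta_i)-f'(x+\beta_j)\}\,dx.\tag{5}
$$

Degrees are integers and $0<f'<1$, so (5) is positive when $d_{i+}>d_{j+}$. The same argument applies to $\boldsymbol\beta$, which proves (i).

Among the rearrangements maximizing $\Phi$, choose one minimizing $\sum_i(\alpha_ir_i+\beta_ir_i')$, where $r_i$ and $r_i'$ are the ranks in the out-order and the in-order. It satisfies the inequalities in (i). Suppose that $r_i<r_j$ but $\alpha_i<\alpha_j$. Then $d_{i+}=d_{j+}$ and $d_{+i}\ge d_{+j}$.

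If $\beta_i\ge\beta_j$, then (5) is nonnegative, and the exchange lowers the rank sum. If $\beta_i<\beta_j$, then $d_{+i}=d_{+j}$, so $r_i'<r_j'$. Exchanging both pairs preserves $\Phi$ and lowers the rank sum. Both cases are contradictions.

Thus $\boldsymbol\alpha$ is nonincreasing in the out-order. By symmetry, $\boldsymbol\beta$ is nonincreasing in the in-order. Every feasible point therefore has a rearrangement with the required supports and no larger value of $l$. ∎

### S2 Proof of Theorem 3

We use dynamic programming over rounded sums, a standard approximation technique [18, 19].

Round all coordinates down to grids of mesh $\Delta/n^2$ starting at the lower endpoints of the box. This enlarges neither support and changes $l$ by $O(\Delta)$. Enumerate the grid values of $(\mu,\rho)$. For each, write $\log Z_{ij}=\mathcal K(v_i,v_j)$, where $v_i=(\alpha_i,\beta_i)$. Suppose that, uniformly on the box,

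$$
\Big|\mathcal K(v,v')-\sum_{a,b\le R}c_{ab}e_a(v)e_b(v')\Big|\le\frac{\Delta}{n^2},\qquad |e_a|\le1,\qquad\sum_{a,b}|c_{ab}|\le C_0,\tag{6}
$$

with $C_0\ge1$. Round each $e_a$ to a function $\tilde e_a$ taking values in multiples of $1/\lceil C_0n^2/\Delta\rceil$, and put $m_a=\sum_i\tilde e_a(v_i)$. Then

$$
l=-\mu d_+-\rho d_{\leftrightarrow}+\frac12\sum_{a,b}c_{ab}m_am_b-\sum_i\Big\{\alpha_id_{i+}+\beta_id_{+i}+\frac12\mathcal K(v_i,v_i)\Big\}+O(\Delta).
$$

Process the nodes in turn. A state records the $R$ partial sums and the two support sizes. For each state, retain an assignment with the largest partial value of the last sum. There are $(nC_0/\Delta)^{O(R)}$ states, and comparing the final states solves (3) or (4) within $O(\Delta)$. Dividing $\Delta$ by a constant gives the stated accuracy. It remains to establish (6).

(i) Move each of the four real arguments of $\mathcal K$ by a complex number of modulus at most $1/4$. Each exponent in $Z_{ij}$ moves by at most 1. The ratio of the new value of $Z_{ij}$ to the old one has real part at least $e^{-1}\cos1$ and modulus at most $e$. Hence $\mathcal K$ is holomorphic and $O(B)$ on this polydisc.

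Partition $[0,B]^2$ into $O(B^2)$ squares of side at most $1/4$. On each square take the monomials in $4(v-v_0)$, where $v_0$ is its center, and extend them by zero. By Cauchy's estimates, the Taylor coefficients of $\mathcal K$ in these variables are $O(B)$. Truncation at degree $J$ in each variable has error $O(B2^{-J})$. Thus (6) holds with $R=O(B^2\log^2(nB/\Delta))$ and $C_0=O(BR^2)$.

(ii) Put $x=e^{\alpha-\bar\alpha}$ and $y=e^{\beta-\bar\beta}$, both in $(0,1]$. Then

$$
\mathcal K=\log\{1+c_1(xy'+x'y)+c_2xyx'y'\},\qquad 0<c_1,c_2\le n^{-\kappa}.
$$

For large $n$, truncating the logarithmic series at order $J=\lceil8/\kappa\rceil$ has error at most $n^{-4}$. The functions $x^ay^b$, $0\le a,b\le J$, give (6) with $R=(J+1)^2$ and $C_0=1$. ∎

### S3 Proof of Theorem 2

Let $\rho_0$ be the known value of $\rho$, or put $\rho_0=1$ if $\rho$ is unknown. The variable $\varrho$ denotes a deviation from $\rho_0$. When $\rho$ is known, set $\varrho=0$ throughout.

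#### S3.1 Dyads and node types

With $X=A_{ij}-1/2$ and $X'=A_{ji}-1/2$, the law (1) is proportional to

$$
\exp(hX+h'X'+\rho XX'),\qquad h=\mu+\rho/2+\alpha_i+\beta_j,
$$

where $h'$ is obtained by exchanging $i$ and $j$. At $\rho=\rho_0$, define

$$
\mathcal V(z,z',\varrho)=\operatorname{Var}(zX+z'X'+\varrho XX'),\qquad r=\tanh(\rho_0/4),\qquad\sigma^2=\frac{1-r^2}{4}.
$$

In Sections S3.1 and S3.2, $C$ and the constants in $O(\cdot)$ depend only on $\rho_0$. They do not depend on the exponents $C_1,C_2,C_3$ chosen below.

We always have $\operatorname{Var}X\le Ce^{-|h|}$ and $\operatorname{Var}X'\le Ce^{-|h'|}$. If $h=0$, then $\mathbb E(X\mid X')=rX'$ and $\operatorname{Var}(X\mid X')=\sigma^2$. In that case

$$
\mathcal V(z,z',0)=\sigma^2z^2+(rz+z')^2\operatorname{Var}X',\qquad
\mathcal V(z,z',\varrho)\ge\sigma^2(|z|-|\varrho|/2)_+^2.\tag{7}
$$

If $h=h'=0$, then

$$
\mathcal V(z,z',\varrho)=\sigma^2\{(1+r_1)(z^2+z'^2)+2r_2zz'+\varrho^2/4\},\tag{8}
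$$

where $r_1=r^2/(1-r^2)$ and $r_2=r/(1-r^2)\ne0$.

Fix $m\ge6$ and put

$$
\eta=m^{-C_1},\qquad W=m^{C_2},\qquad L=C_3\log m,\qquad M=m+\binom m2+4.
$$

The exponents $C_1,C_2,C_3$ will be chosen sufficiently large, in this order.

Form an auxiliary graph whose vertices we call *blocks*. It has a root block $0$, a block for each of $m$ indices $v$, and a block for each pair $e=\{u,v\}$ of indices. Its edges, called *links*, are $\{0,v\}$ for every $v$ and $\{v,e\}$ for $v\in e$. Give the links the symmetric weights

$$
w_{0v}=\eta,\qquad w_{ve}=\eta\zeta_e^{1/4},\qquad \zeta_e\in[1/4,3m].
$$

Assign level $0$ to the root and the levels $2,\dots,M-3$ to the other blocks. We identify each block with its level. A node *type* is a pair $(p,q)$, consisting of a sender level and a receiver level. We use the following types.

| Type $c$ | Range | Weight $w_c$ |
|---|---|---|
| $(p,q)$ and $(q,p)$ | links $\{p,q\}$ | $w_{pq}$ each |
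| $(p,M-1)$ | blocks $p\ne0$ | $1-\sum_qw_{pq}$ |
| $(1,p)$ | all blocks $p$ | $1-\sum_qw_{pq}$ |
| $R=(M-2,M-2)$ | one type | $W$ |
| $O=(0,M)$ | one type | $2TW$ |

Call $S_v=(0,v)$ the *selection types*. The receivers at each block have total weight 1, as do the senders at each nonroot block.

Put $\Lambda_0=0$, $\Lambda_p=\log T+pL$ for $0<p<M$, and $\Lambda_M=2\log T+ML$. Define a reference parameter $\theta^*$ by

$$
\mu^*=-\Lambda_M-\rho_0/2,\qquad\rho^*=\rho_0,\qquad(\alpha_i^*,\beta_i^*)=(\Lambda_p,\Lambda_M-\Lambda_q)
$$

for a node $i$ of type $(p,q)$. A potential edge from sender level $p$ to receiver level $q$ has $h=\Lambda_p-\Lambda_q$. Call it *active* if $p=q$.

An inactive edge has $|h|\ge L$, and it has $|h|\ge L+\log T$ if it meets a node of type $O$. Both edges of a dyad are active only for the two types of a link, or for two nodes of type $R$.

#### S3.2 Prescribing the profile information

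Let $\mathcal V_{cc'}$ be the variance form at $\theta^*$ for types $c,c'$. For $\mathbf u=((x_c,y_c)_c,\varrho)$, set

$$
H(\mathbf u)=\frac12\sum_{c,c'}w_cw_{c'}\mathcal V_{cc'}(x_c+y_{c'},x_{c'}+y_c,\varrho),\qquad
\mathcal V_c(x,y)=\sum_{c'}w_{c'}\mathcal V_{cc'}(x,y,0).
$$

A *shift* adds a constant to all the $x$ coordinates and subtracts it from all the $y$ coordinates. It leaves $H$ unchanged. Define a symmetric $m\times m$ matrix $F$ and numbers $\tau_v$ by

$$
t^\top Ft=\min\{H(\mathbf u):x_{S_v}-x_O=t_v\text{ for all }v\},\qquad
\tau_v=\min_y\mathcal V_{S_v}(1,y).\tag{9}
$$

Let $y_v^\circ$ attain the second minimum, and put $\gamma=\sigma^2r_2^4\eta^8>0$.

**Lemma 1.** The exponents $C_1,C_2,C_3$ can be chosen, depending only on $\rho_0$, so that the following holds. For every $T\ge1$ and every symmetric $m\times m$ matrix $Q$ with entries in $[1,2m]$, there is a choice of $\zeta$ for which

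$$
F=\gamma Q+\eta\operatorname{diag}(\tau_v-g_v),\qquad
\sigma^2\le\tau_v\le\frac12,\qquad\frac{\gamma}{2\eta}\le g_v\le\frac{\tau_v}{2},\tag{10}
$$

and $|y_v^\circ|\le C$. This $\zeta$ is the fixed point of an explicit contraction with constant $1/2$.

*Proof.* **Step 1: an ideal form.** Restrict to vectors with $\varrho=0$, $x_O=0$, and $y_c=0$ for all types of receiver level 0. Let $H^\circ$ be obtained from $H$ by keeping only the pairs with an active edge at a block, and replacing $\mathcal V$ by $\sigma^2z^2$ when just one edge is active. Define $F^\circ$ from $H^\circ$ as in (9).

For a link $\{p,q\}$, put $z_{pq}=x_{(p,q)}+y_{(q,p)}$, so that $z_{0v}=t_v$. Apart from the terms involving $r_1,r_2$ in (8), a nonroot block $p$ contributes

$$
\sigma^2\sum w_cw_{c'}(x_c+y_{c'})^2,
$$

summed over its senders $c$ and receivers $c'$. Minimize this with all $z_{pq}$ fixed. By symmetry and convexity we may take $x_{(p,q)}=y_{(q,p)}=z_{pq}/2$ and $x_{(p,M-1)}=y_{(1,p)}=x$. The sum becomes

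$$
\frac12\sum_qw_{pq}z_{pq}^2+2w'x^2+2\Big(\frac12\sum_qw_{pq}z_{pq}+w'x\Big)^2,\qquad w'=1-\sum_qw_{pq}.
$$

Minimizing over $x$ reduces $H^\circ/\sigma^2$ to

$$
\begin{aligned}
\eta\sum_vt_v^2&+\sum_{p\ne0}\Bigg\{\frac12\sum_qw_{pq}z_{pq}^2+\frac{(\sum_qw_{pq}z_{pq})^2}{4-2\sum_qw_{pq}}\Bigg\}\\
&+\sum_{\text{links }\{p,q\}}w_{pq}^2\{r_1(z_{pq}^2+z_{qp}^2)+2r_2z_{pq}z_{qp}\}.
\end{aligned}
$$

The matrix of this form is $\eta(D_0+\eta E)$. Here $D_0$ is diagonal, with entry $1$ at $t_v$, $1/2$ at $z_{v0}$, and $\zeta_e^{1/4}/2$ at $z_{ve}$ and $z_{ev}$. The matrices $D_0^{-1}$ and $E$, and their first derivatives in $\zeta$, have norms at most $m^C$. For large $C_1$, the Schur complement onto $t$ therefore has a convergent Neumann expansion that can be differentiated term by term.

For $e=\{u,v\}$, the unique shortest path from $t_u$ to $t_v$ through nonzero entries of $E$ is

$$
t_u,\ z_{u0},\ z_{ue},\ z_{eu},\ z_{ev},\ z_{ve},\ z_{v0},\ t_v.
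$$

Up to factors $1+O(\eta m^C)$, its seven entries are

$$
r_2,\quad\zeta_e^{1/4}/4,\quad r_2\zeta_e^{1/2},\quad\zeta_e^{1/2}/4,\quad r_2\zeta_e^{1/2},\quad\zeta_e^{1/4}/4,\quad r_2.
$$

Their product is $r_2^4\zeta_e^2/64$. The six interior entries of $D_0$ have product $\zeta_e/64$, and the path enters the expansion with sign $(-1)^6$. Consequently,

$$
F^\circ_{uv}/\gamma=\zeta_{\{u,v\}}+O(\eta m^C)\quad(u\ne v),\qquad
F^\circ_{vv}=\sigma^2\eta\{1+O(\eta m^C)\}.\tag{11}
$$

The first remainder also has first derivatives $O(\eta m^C)$. For $|t|\le2$, the minimizer just described has coordinates at most $m^C$, if we set the coordinates absent from $H^\circ$ to zero.

**Step 2: comparison with the true form.** Evaluate $H$ at this minimizer. By (7) and the bounds on inactive edges,

$$
t^\top Ft\le t^\top F^\circ t+m^CW^2e^{-L}\qquad(|t|\le2).
$$

The factor $T$ in $w_O$ is canceled by the extra $\log T$ in $|h|$, and the pairs $(O,O)$ and $(R,R)$ contribute zero.

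Conversely, take any $\mathbf u$, shifted so that $x_O=0$. The pair $(R,R)$ and (8) give $|\varrho|\le C\sqrt{H(\mathbf u)}/W$. If $c$ has receiver level 0, the pair $(O,c)$ and (7) then give $|y_c|\le C\sqrt{H(\mathbf u)/(W\eta)}$.

Let $\mathbf u'$ be obtained by setting $\varrho$ and these $y_c$ to zero. Let $H_1$ be the part of $H$ from pairs that have an active edge and involve neither $O$ nor $R$. By (7) and the triangle inequality for the seminorm $\sqrt{H_1}$,

$$
\sqrt{H^\circ(\mathbf u')}\le\sqrt{H_1(\mathbf u')}\le\{1+m^C(W\eta)^{-1/2}\}\sqrt{H(\mathbf u)}.
$$

Choosing $C_2$ and then $C_3$, we obtain $\|F-F^\circ\|\le\chi$ uniformly in $\zeta$ and $T$, where $\chi$ is any prescribed fixed power of $1/m$.

**Step 3: exact adjustment.** Fix $|t|\le2$ and regard $f=t^\top Ft$ as a function of one coordinate $\zeta_e$. The form $H$ is a positive combination of fixed positive semidefinite forms. The first two derivatives of each coefficient are bounded in absolute value by $C$ times that coefficient.

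The null space of $H$ does not depend on $\zeta$. Modulo this space, the minimizer $\mathbf u$ is smooth in $\zeta_e$. Differentiating its optimality equations gives, in bilinear notation,

$$
H(\dot{\mathbf u})=-\dot H(\mathbf u,\dot{\mathbf u}),\qquad
\ddot f=\ddot H(\mathbf u)-2H(\dot{\mathbf u}).
$$

The Cauchy–Schwarz inequality gives $H(\dot{\mathbf u})\le CH(\mathbf u)$, so $|\ddot f|\le Cf\le C$. The same bound holds for $t^\top F^\circ t$. A difference quotient with step $\sqrt\chi$, followed by polarization, shows that the entries of $F-F^\circ$ have first derivatives $O(\sqrt\chi)$ on the cube

$$
|\zeta_{\{u,v\}}-Q_{uv}|\le1/2\qquad(u\ne v).
$$

By (11), we can therefore write $(F_{uv}/\gamma)_{u<v}=\zeta+\mathcal E(\zeta)$, where, for suitable exponents, $\mathcal E$ is bounded by $1/2$ and is $1/2$-Lipschitz in the maximum norm. The map $\zeta\mapsto(Q_{uv})_{u<v}-\mathcal E(\zeta)$ is a contraction of the cube into itself. At its fixed point, $F_{uv}=\gamma Q_{uv}$ for all $u\ne v$.

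**Step 4: the diagonal.** By (7), $\mathcal V_{S_v}(x,y)\ge\sigma^2\max(x^2,y^2)$ and, for large $C_3$, $\mathcal V_{S_v}(1,0)=\sigma^2+O(\eta)$. Thus $\sigma^2\le\tau_v\le\sigma^2+O(\eta)\le1/2$ and $|y_v^\circ|\le C$.

Define $g_v$ by the identity in (10). Then (11) and Step 2 give $g_v=O(\eta m^C)$, so $g_v\le\tau_v/2$. Finally, evaluate $H$ at the vector equal to $(1,y_v^\circ)$ on $S_v$ and zero elsewhere. Edges within $S_v$ are inactive, so $F_{vv}\le\eta\tau_v+Ce^{-L}$. Hence $\eta g_v\ge\gamma Q_{vv}-Ce^{-L}\ge\gamma/2$. ∎

#### S3.3 Prescribing the preferred class means

**Lemma 2.** Let $0<g\le\tau/2$, $\tau\le1/2$ and $0=\xi_0<\xi_1<\dots<\xi_J\le1$. There are a number $\xi_{J+1}\ge2$, positive probabilities $\pi_1,\dots,\pi_{J+1}$ summing to 1, and numbers $\varphi_j\in[0,\sqrt{2\tau}]$ with the following property.

Let $I$ have distribution $\pi$, let $a$ be any square-integrable random variable on the same space, and put $t=\mathbb Ea$. Then

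$$
\Psi(a):=\mathbb E\Big[\frac\tau2a^2-\varphi_Ia+\mathbf 1\{a>0\}\Big]-\frac g2t^2\ \ge\ \frac g4\min_{0\le j\le J+1}(t-\xi_j)^2.\tag{12}
$$

Moreover, for each $j$ there is a function $a$ of $I$ with $0\le a\le2\sqrt{2/\tau}$, $\mathbb Ea=\xi_j$ and $\Psi(a)=0$.

*Proof.* Put $\kappa_j=1-(g/\tau)\sum_{i\le j}\pi_i$. For $j\le J$, define $\pi_j$ recursively by

$$
\frac{\pi_j}{\sqrt{\kappa_{j-1}\kappa_j}}=\sqrt{\tau/2}\,(\xi_j-\xi_{j-1}).\tag{13}
$$

The left side increases from zero and is at least $\pi_j$. Hence there is a unique solution, and $\sum_{j\le J}\pi_j\le1/2$. Let $\pi_{J+1}$ be the remaining probability, and define $\xi_{J+1}$ by (13). Since $1/2\le\kappa_j\le1$,

$$
2\le\sqrt{2/\tau}\le\xi_{J+1}\le2\sqrt{2/\tau}.
$$

Set

$$
\varphi_j=\sqrt{2\tau\kappa_j/\kappa_{j-1}}-g\xi_{j-1}=\sqrt{2\tau\kappa_{j-1}/\kappa_j}-g\xi_j.
$$

The two expressions agree by (13). They show that $\varphi_j+g\xi_{j-1}\le\sqrt{2\tau}\le\varphi_j+g\xi_j$. Thus the $\varphi_j$ are nonincreasing and lie in $[0,\sqrt{2\tau}]$.

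Expanding the squares and using (13) gives

$$
\frac{g\kappa_{j-1}}2(t-\xi_{j-1})^2-\frac{g\kappa_j}2(t-\xi_j)^2=\pi_j\Big\{\frac{(\varphi_j+gt)^2}{2\tau}-1\Big\}.
$$

Summing these identities, we obtain

$$
\frac g2t^2-\sum_{i\le j}\pi_i\Big\{\frac{(\varphi_i+gt)^2}{2\tau}-1\Big\}=\frac{g\kappa_j}2(t-\xi_j)^2.\tag{14}
$$

Suppose that $t\ge0$. Write $-gt^2/2=gt^2/2-gt\,\mathbb Ea$ and minimize inside the expectation. This gives

$$
\Psi(a)\ge\frac g2t^2-\sum_i\pi_i\Big\{\frac{(\varphi_i+gt)^2}{2\tau}-1\Big\}_+.
$$

The positive terms form an initial segment, so (14) proves (12).

Suppose that $t<0$. The integrand in (12) is nonnegative for $a>0$ and at least $\tau a^2/2$ for $a\le0$. Jensen's inequality gives $\Psi(a)\ge(\tau-g)t^2/2$, which again proves (12).

For the last assertion, take $a=(\varphi_I+g\xi_j)\mathbf 1\{I\le j\}/\tau$. Differentiating (14) at $\xi_j$ gives $\mathbb Ea=\xi_j$, and evaluating it there gives $\Psi(a)=0$. ∎

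#### S3.4 Construction of the network

From now on, $P$ denotes a quantity of the form $(KT)^{C'}$. The constant $C'$ depends only on $\rho_0$ and may change from one occurrence to the next. The constant $C$ in Theorem 2 is chosen last.

**A linear system for the clique.** Encoding cliques by sums of integers is a standard device; see, for example, Ref. [20]. Label the vertices of $G$ by $1,\dots,K$, and put

$$
\nu_x=\frac{x+3Kx^2}{120K^3}\in(0,1/30].
$$

The sum $\nu_x+\nu_y$ determines $x+y$ and $x^2+y^2$, and hence the unordered pair $\{x,y\}$.

Use $m=k+\binom k2$ variables, $t_i$ for $i\le k$ and $t_{ij}$ for $i<j\le k$. Allow $t_i$ the values $1/3+\nu_x$. Allow $t_{ij}$ the values $1/3-\nu_x-\nu_y$, where $\{x,y\}$ is an edge of $G$. The equations

$$
t_i+t_j+t_{ij}=1\qquad(i<j)\tag{15}
$$

have an allowed solution exactly when $G$ has a $k$-clique.

Append the sum of these equations, and write the resulting system as $Ut=b$. The entries of $Q=U^\top U$ lie in $[1,2m]$. Apply Lemma 1 to $Q$. For each variable $v$, apply Lemma 2 to $\tau_v$, $g_v$ and its allowed values, and call the resulting functional $\Psi_v$.

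Lemma 2 adds two values to each allowed set: zero, and a number at least 2. An equation in (15) that uses an added value has residual at least $8/30$ in absolute value. So if $G$ has no $k$-clique, every point of the enlarged product set violates some equation by at least $(120K^3)^{-1}$.

For random variables $a_v$ as in Lemma 2, with means $t_v$, define

$$
\mathcal J=\eta\sum_v\Psi_v(a_v)+\frac\gamma2|Ut-b|^2.
$$

If $G$ has a $k$-clique, Lemma 2 gives a choice with $\mathcal J=0$. Otherwise, let $t'$ be a point of the enlarged product set nearest to $t$. Then $(120K^3)^{-1}\le|Ut-b|+3|t-t'|$. By (10), (12) and the Cauchy–Schwarz inequality,

$$
\mathcal J\ge\frac\gamma8\big(|t-t'|^2+|Ut-b|^2\big)\ge\Gamma:=\frac{\gamma}{80(120K^3)^2}\ge\frac1P.\tag{16}
$$

**Nodes.** Split $S_v$ into groups of weights $\eta\pi_j$, using the probabilities from Lemma 2. Every other type forms one group. There are at most $P$ groups, and by (13) their weights lie in $[1/P,P]$. Give a group of weight $w$ a number of nodes within 1 of $Nw$. This determines $n$. The types other than $O$ have total weight at most $W+2M\le3W/2$. Hence $TN\le n\le k^CTN$, and at most $n/T$ nodes lie outside $O$.

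Put $\delta=\sqrt{\lambda_n/N}$, so that

$$
N^{-1/2}\le\delta\le PN^{-\varepsilon/2}.
$$

By choosing $C$ large, we can make every quantity $P\sqrt\delta$ below as small as required.

For a node $i$ in group $j$ of $S_v$, put

$$
f_i=\varphi_j+(\gamma/\eta)(U^\top b)_v.
$$

On $O$, let $f_i$ be the constant for which $\sum_if_i=0$. On the remaining types put $f_i=0$. Then $|f_i|\le P$.

**Edges.** Start from the dyad laws at $\theta^*$. Let $n'$ be the number of nodes of type $(1,0)$. For $i$ of sender level 0 and $j$ of type $(1,0)$, move the signed mass $N\delta f_i/n'$ from the empty dyad to the dyad containing only $i\to j$. Here $h=0$ and $h'<0$, so both states have probability bounded below by a positive constant. The modified laws are therefore valid. The modification adds $N\delta f_i$ to the expected out-degree of $i$, and changes neither the expected in-degrees nor the expected mutual count.

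We round these laws deterministically. For two groups of sizes $n_1,n_2$, divide the circle $\mathbb R/\mathbb Z$ into four intervals whose lengths are the four dyad probabilities. Give the pair with indices $(i,j)$ the state of the interval containing $i/n_1-j/n_2$. Within a single group the two asymmetric states have equal probability. In that case, choose the partition so that reflection exchanges their intervals and preserves the other two.

For each node, group and state, the resulting count is within $O(1)$ of its target. Writing $\mathbb E^*$ for expectation at $\theta^*$, we obtain

$$
d_{i+}=\mathbb E^*d_{i+}+N\delta f_i+O(P),\quad d_{+i}=\mathbb E^*d_{+i}+O(P),\quad d_{\leftrightarrow}=\mathbb E^*d_{\leftrightarrow}+O(PN).\tag{17}
$$

At most $2n^2/T$ edges meet a node outside $O$. The number inside $O$ is $O(n^2e^{-\Lambda_M}+n)$, which is at most $n^2/T$.

Only the group sizes to within 1 and the dyad probabilities to within $1/n$ are needed. They are obtained from the contraction in Lemma 1, linear systems of polynomial size, the recursion (13), and elementary functions. Polynomially many bits of precision suffice, so the construction takes time polynomial in $N$.

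#### S3.5 A global lower bound for the divergence

Represent $\theta$, up to a shift, by $\mathbf u=((x_i,y_i)_i,\varrho)$, where

$$
x_i=(\mu+\rho/2+\alpha_i)-(\mu^*+\rho_0/2+\alpha_i^*),\qquad y_i=\beta_i-\beta_i^*,\qquad\varrho=\rho-\rho_0.
$$

Let $D(\mathbf u)=\sum_{i<j}D_{ij}$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_\theta)$, written as a sum over dyads. Put $\|\mathbf u\|_1=\sum_i(|x_i|+|y_i|)+N|\varrho|$. By (2) and (17),

$$
l(\theta)-l(\theta^*)=D(\mathbf u)-N\delta\sum_if_ix_i+O(P\|\mathbf u\|_1).\tag{18}
$$

The dyad statistics are bounded. Hence, with $z=(x_i+y_j,x_j+y_i,\varrho)$,

$$
0\le D_{ij}=O(|z|^2),\qquad D_{ij}=\tfrac12\mathcal V_{c(i)c(j)}(z)+O(|z|^3),\tag{19}
$$

where $c(i)$ is the type of $i$ and the constants are absolute.

**Lemma 3.** Let $\psi(x)=\min(x^2,|x|)$. For every $\mathbf u$,

$$
\sum_{i,j}\psi(x_i+y_j)+N^2\psi(\varrho)\le PD(\mathbf u).\tag{20}
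$$

Consequently, after a shift,

$$
\Sigma:=\sum_i\{\psi(x_i)+\psi(y_i)\}+N\psi(\varrho)\le PD(\mathbf u)/N.
$$

*Proof.* We use the elementary inequality $\psi(z_1+\dots+z_s)\le s^2\sum_j\psi(z_j)$. Also, the divergence between Bernoulli laws with logits $h$ and $h+z$ is at least a constant times $e^{-|h|}\psi(z)$. This follows by bounding the second derivative of $\log(1+e^x)$ below on $[h-1,h+1]$.

Call $i\to j$, with $i\ne j$, *near* if its sender and receiver levels differ by at most 2. At $\theta^*$, a near edge has $e^{|h|}\le Te^{2L}\le P$. Apply the chain rule for divergence, retaining a value of $A_{ji}$ that has probability at least $1/2$. For one of the two signs,

$$
\psi(x_i+y_j\pm\varrho/2)\le PD_{ij}.
$$

Within type $R$ this holds for both signs, so $N^2\psi(\varrho)\le PD$. It follows that the sum of $\psi(x_i+y_j)$ over near edges is at most $PD$.

The sender levels are $0,\dots,M-2$, and the receiver levels are $0,2,3,\dots,M$. Thus nearness defines a connected bipartite graph on sender and receiver copies of the types.

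For each $(i,j)$, including $i=j$, take a walk of length between 3 and $P$ from the sender copy of $c(i)$ to the receiver copy of $c(j)$. Choose its intermediate nodes uniformly in their types, distinct from one another and from $i,j$. Then $x_i+y_j$ is an alternating sum of the corresponding quantities on near edges. Every type has at least $N/P$ nodes, so over all $(i,j)$ each near edge is used at most $P$ times in expectation. This proves (20).

Choose $j$ minimizing $\sum_i\psi(x_i+y_j)$, and shift so that $y_j=0$. Then $\sum_i\psi(x_i)\le PD/N$. Averaging $\psi(y_{j'})\le4\psi(x_i+y_{j'})+4\psi(x_i)$ over $i$ and summing over $j'$ gives the remaining bound. ∎

#### S3.6 Comparison of the two optimization problems

Spread the weight of each group equally among its nodes. Each node receives mass $\{1+O(P/N)\}/N$. Let $\mathbb E_c$ denote the resulting normalized average over type $c$. For a vector $\mathbf u$ on the nodes, let $\bar{\mathbf u}$ be its vector of type means, and define

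$$
\mathcal H(\mathbf u)=\frac12\sum_{c,c'}w_cw_{c'}\,\mathbb E_c\mathbb E_{c'}\mathcal V_{cc'}(x_i+y_j,x_j+y_i,\varrho),
$$

where $i$ and $j$ are drawn independently. Expanding around the means gives

$$
\mathcal H(\mathbf u)=H(\bar{\mathbf u})+\sum_cw_c\,\mathbb E_c\mathcal V_c(x_i-\bar x_c,y_i-\bar y_c).\tag{21}
$$

On the selection types put $a_i=(x_i-\bar x_O)/\delta$ and $t_v=\mathbb E_{S_v}a_i$. By (9) and (21),

$$
\mathcal H(\mathbf u/\delta)\ge t^\top Ft+\eta\sum_v\tau_v\big(\mathbb E_{S_v}a_i^2-t_v^2\big).
$$

Substituting (10) and the definition of $f_i$, we obtain

$$
\frac12\mathcal H(\mathbf u/\delta)+\eta\sum_v\mathbb E_{S_v}\big[\mathbf 1\{a_i>0\}-f_ia_i\big]\ge\mathcal J-\frac\gamma2|b|^2.\tag{22}
$$

Equality holds if $\bar{\mathbf u}/\delta$ attains the first minimum in (9), $\mathbf u$ is constant on every other type, and $y_i-\bar y_{S_v}=y_v^\circ(x_i-\bar x_{S_v})$ on each $S_v$. Put

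$$
l^\circ=l_\lambda(\theta^*)-N^2\delta^2\gamma|b|^2/2.
$$

**Case 1: $G$ has a $k$-clique.** Take the bounded nonnegative $a_i$ from Lemma 2 for which $\mathcal J=0$. Choose $\mathbf u$ with these $a_i$ and with equality in (22).

Applying (20) to small multiples of a vector that is constant on types, and using (19), shows that

$$
\max_{c,c'}|\bar x_c+\bar y_{c'}|+|\varrho|\le P\sqrt{H(\bar{\mathbf u})}\le P\delta.
$$

After a shift, every coordinate of $\mathbf u$ is therefore $O(P\delta)$. Represent $\mathbf u$ by the parameter with $\rho=\rho_0+\varrho$ and

$$
\alpha_i=\alpha_i^*+x_i-\bar x_O,\qquad\beta_i=\beta_i^*+y_i-\bar y_O,\qquad\mu=\mu^*-\varrho/2+\bar x_O+\bar y_O.
$$

Both nodal parameters vanish on $O$. On the selection types, $\alpha_i=\delta a_i\ge0$. All other nodal coordinates are positive, as they are at $\theta^*$. Hence both supports have size at most $n/T$, and $\theta\in\Theta(\Lambda_M+|\rho_0|+1)$. This lies in the box in (a), since $ML=O(k^4\log k)$.

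Now apply (18), (19) and equality in (22). The cubic remainder is $O(PN^2\delta^3)$. The error in (18), the rounding of group sizes and the terms with $i=j$ contribute $O(PN\delta)$. Since $N\delta^2\ge1$,

$$
l_\lambda(\theta)\le l^\circ+PN^2\delta^3.\tag{23}
$$

**Case 2: $G$ has no $k$-clique.** We show that every $\theta\in\Theta$ satisfies

$$
l_\lambda(\theta)\ge l^\circ+N^2\delta^2(\Gamma-P\sqrt\delta).\tag{24}
$$

Since $\Gamma\le\gamma|b|^2/2$, we may assume that $l_\lambda(\theta)\le l_\lambda(\theta^*)$. Use the shift from Lemma 3. By (18),

$$
D(\mathbf u)\le2n\lambda+PN\delta\|\mathbf u\|_1,\qquad\text{so}\qquad\Sigma\le PN\delta^2+P\delta\|\mathbf u\|_1.
$$

For $0<s\le1$ we have $|x|\le s+\psi(x)/s$, and hence $\|\mathbf u\|_1\le PNs+\Sigma/s$. Taking $s=2P\delta$, with $P$ as in the last bound on $\Sigma$, yields

$$
\Sigma\le PN\delta^2,\qquad\|\mathbf u\|_1\le PN\delta,\qquad|\varrho|\le P\delta.\tag{25}
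$$

Call node $i$ *bad* if $\max(|x_i|,|y_i|)>\sqrt\delta$, and *good* otherwise. By (25), there are at most $PN\delta$ bad nodes, and their coordinates have total absolute value at most $PN\delta^{3/2}$.

Replace the coordinates of each bad node by the mean over the good nodes of its type. These means are $O(P\delta)$ by (25). The resulting vector $\tilde{\mathbf u}$ has all coordinates at most $\sqrt\delta$ in absolute value, and $\sum_i(\tilde x_i^2+\tilde y_i^2)\le PN\delta^2$.

Dyads meeting a bad node contribute a nonnegative amount to $D(\mathbf u)$. By (19), they contribute at most $PN^2\delta^3$ to $D(\tilde{\mathbf u})$. The cubic remainders at $\tilde{\mathbf u}$ sum to at most $PN^2\delta^{5/2}$. Therefore

$$
D(\mathbf u)\ge\frac{N^2}2\mathcal H(\tilde{\mathbf u})-PN^2\delta^{5/2},\qquad
N\delta\Big|\sum_if_i(x_i-\tilde x_i)\Big|\le PN^2\delta^{5/2}.\tag{26}
$$

It remains to compare the penalties. Define $a_i$ from $\tilde{\mathbf u}$. The mean of $\tilde x$ on $O$ is the mean of $x$ over the good nodes of $O$, whose parameters $\alpha$ and $\beta$ are nonnegative. Comparison with these nodes gives three facts.

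- A good node of positive sender level has $\alpha_i\ge L-2\sqrt\delta>0$.
- A good node outside $O$ has $\beta_i\ge L-2\sqrt\delta>0$.
- A good node of a selection type has $\alpha_i\ge\delta a_i$.

Thus

$$
\|\boldsymbol\alpha\|_0+\|\boldsymbol\beta\|_0\ge\|\boldsymbol\alpha^*\|_0+\|\boldsymbol\beta^*\|_0+\sum_v\sum_{i\in S_v}\mathbf 1\{a_i>0\}-PN\delta.\tag{27}
$$

Combine (18) and (25)–(27), using $\lambda=N\delta^2\ge1$. They show that $\{l_\lambda(\theta)-l_\lambda(\theta^*)\}/(N^2\delta^2)$ is at least the left side of (22) at $\tilde{\mathbf u}$, minus $P\sqrt\delta$. Now (22) and (16) give (24).

**Choice of the threshold.** Take $C$ large enough that the errors in (23) and (24) are at most $N\lambda\Gamma/8$, and that $N\Gamma\ge8n^{1-\varepsilon}$. This is possible because $\Gamma\ge1/P$ and $n\le PN$. Compute a rational number $l_*$ within 1 of $l^\circ+N\lambda\Gamma/4$. Then (23) proves (a), and (24) proves (b). ∎

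### S4 Proof of Corollary 1

Suppose that the parameter space contains the box in Theorem 2(a). A solution of (4) within $\lambda n^{1-\varepsilon}$ then distinguishes (a) from (b).

For (3), apply Theorem 2 with a positive rational $\varepsilon'\le\varepsilon/2$ and $\lambda=n^{1-\varepsilon'}$. Solve (3) within $n^{2-\varepsilon}\le\lambda n^{1-\varepsilon'}$ for all $s_1,s_2\le n/T$. The smallest resulting value of $l+\lambda(s_1+s_2)$ again distinguishes (a) from (b).

(i) Take $T=1$ and let $N$ be a sufficiently large fixed power of $K$. Then $Ck^4\log k\le n^\varepsilon$, and we have a polynomial-time reduction from the clique problem.

(ii) Take $T=1$. Compute $N_k$ such that $B_{N_k}\ge Ck^4\log k$, and put $N=\max(\lceil K^C\rceil,N_k)$. A polynomial-time algorithm for either task would decide the clique problem in time $f(k)K^{O(1)}$ with $f$ computable.

(iii) Take $T=\lceil N^{1/(4C)}\rceil$ and $N\ge(2K)^{2C}$. Then $N\ge(KT)^C$ and $n\le N^2$, so $T\ge n^{1/(8C)}$. The bounds on the number of edges and on the supports follow for any $c<1/(8C)$ and large $N$.

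Also $2\log T\le\frac23\log n$ for large $N$. The box in Theorem 2(a) therefore lies in $\Theta(n^\varepsilon)$ when $N$ is a large fixed power of $K$. It lies in $\Theta(\log n)$ when $N$ also exceeds a computable function of $k$. The arguments for (i) and (ii) now apply. ∎
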